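# Quasi-Polynomial Neighbor Sampling for Deep Graph Neural Networks of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) on large graphs are evaluated by sampling neighbors, but the known guarantees for general Lipschitz layers need a number of queries exponential in the depth. We show that this growth is avoidable when the layers are nonexpansive and the width is small. Our algorithm estimates an embedding of a depth-$L$, width-$d$ network to error $\varepsilon$ with $\exp(O(d^4\log^{10}(dL/\varepsilon)))$ queries. It works on any directed graph and needs no smoothness, convexity or monotonicity. It keeps moving-average estimators of the embeddings along one random walk, together with online predictors that compress the messages on that walk. We also prove that $(L/\varepsilon)^{\Omega(\log d)}$ queries are necessary. At fixed accuracy and growing polylogarithmic width, the query complexity is therefore quasi-polynomial in the depth, and not polynomial. The bounds count queries, not running time.

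## 1 Introduction

Many applications of GNNs need a prediction for a single node of a graph that is too large, or too expensive, to read. Examples are scoring an account in a transaction network and classifying a web page on demand. The usual remedy is to sample a few neighbors per layer [12]. The sampled tree still grows exponentially with the depth, which is known as neighbor explosion.

The obstacle is the alternation of averaging and nonlinearity. For a linear network, one random walk gives an unbiased estimate. A nonlinear layer turns sampling noise into bias, and removing the bias seems to require branching at every layer.

Sato, Yamada and Kashima [19] proved that $\tilde O(\varepsilon^{-2L})$ queries suffice. They showed that this is optimal for $L=1$ and left the case $L\ge2$ open. At fixed depth, multilevel Monte Carlo improves the bound to $O(\varepsilon^{-2}\log^{2L-2}(1/\varepsilon))$ [20]. The dependence on depth has remained unresolved. To our knowledge, the published bounds for general 1-Lipschitz layers are exponential in $L$, even for scalar embeddings.

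We approach this question with an idea from federated GNN training. Guo et al. [11] replace multi-hop sampling by moving averages of node embeddings, which are reused between infrequent refreshes. We keep such averages along a random walk and refresh them by recursive simulation. Each refresh multiplies the cost by a polynomial, so we must converge in polylogarithmically many refreshes. Small width makes this possible.

**The paper makes three contributions.**

- **Moving averages coupled with compression.** The averages become accurate when the true messages along the walk have a short description. Accurate averages in turn yield a shorter description.
- **A quasi-polynomial query bound.** Alternating these two steps removes the exponential dependence on depth (Theorem 3.5). The result also covers repeatedly nested expectations.
- **A lower bound at bounded width.** The exponent of $L/\varepsilon$ must grow with the width (Theorem 3.6). No bound of the form $f(d)\,(L/\varepsilon)^{O(1)}$ is possible.

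## 2 Related Work

**Sampling and stored embeddings.** Historical embeddings [7, 9] and their moving averages [11, 25] reduce sampling during training. They keep state for the whole graph and do not bound the cost of evaluating one node from scratch. The closest work on that cost is [19].

**Nested expectations.** Nested Monte Carlo [15] and its multilevel versions [20, 22, 23] treat the depth as a constant. Better dependence on depth is known under further structure, such as time discretizations of semilinear PDEs [2] and optimal stopping [10]. Simulating an iterative method by recursive sampling is the approach of [10, 26]. Solving a problem on each path with a martingale correction follows information relaxation [5, 17], and is related to progressive hedging [18].

**Online learning and secret sharing.** Our proof uses Littlestone's prediction rule [14], the description of a sequence by a learner's mistakes [3], random playouts [6, 16], and chained information bounds [1]. The lower bound uses ramp secret sharing [4, 21]. The new ingredient is the feedback loop between compression and the moving averages, including a mistake bound derived from nonexpansiveness.

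## 3 Method

### 3.1 Problem Statement

Let $B$ be the unit ball of $\mathbb R^d$ in the Euclidean norm $|\cdot|$. Each node $v$ of a finite directed graph has a nonempty neighbor set $\mathcal N(v)$, which may contain $v$. The embeddings are

$$h^{(l)}(v)=\phi_v^{(l)}\Big(\frac1{|\mathcal N(v)|}\sum_{u\in\mathcal N(v)}h^{(l-1)}(u)\Big),\qquad l=1,\dots,L.$$

We call the argument of $\phi_v^{(l)}$ the *message*.

**Assumption 3.1.** Every feature $h^{(0)}(v)$ lies in $B$, and every map $\phi_v^{(l)}:B\to B$ is 1-Lipschitz.

An example is $x\mapsto\mathrm{ReLU}(Wx+b_v)$ followed by projection onto $B$, where $W$ has spectral norm at most one.

A query returns either the $j$-th neighbor of a node, or its degree, feature and maps. Let $Q(d,L,\varepsilon)$ be the least worst-case number of queries with which a randomized algorithm estimates $h^{(L)}(v_0)$ to root-mean-square error $\varepsilon$ on every instance.

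### 3.2 A Query-Efficient Algorithm

Fix an integer $I\ge2$, scales $s_i=2^{-i}$, and $\tau=2^{-I}$. Let $\mathcal X\subset B$ be a $\tau$-net with $|\mathcal X|\le(3/\tau)^d$. Put

$$n=\tau^{-2},\qquad \nu=L\tau,\qquad H=\log(L|\mathcal X|/\tau),\qquad A=IH.$$

Sequences are indexed by $t=0,\dots,L-1$. We write $\langle f,g\rangle=\sum_t\langle f_t,g_t\rangle$, $|f|^2=\langle f,f\rangle$ and $\|f\|^2=\mathbb E|f|^2$.

**Candidates along a walk.** Draw a random walk $v_0,\dots,v_L$. For $t<L$, let $\phi_t$ and $m_t$ be the map and the message of $v_t$ at layer $L-t$. Let $\phi_L$ be the constant map with value $h^{(0)}(v_L)$.

A *candidate* is a sequence $y\in\mathcal Y:=\mathcal X^L$, with the convention $y_L=0$. Its *residual* is

$$z_t(y)=\phi_{t+1}(y_{t+1})-y_t .$$

Let $y_t^*$ be a net point nearest to $m_t$, and let $z^*=z(y^*)$. Up to rounding, $z^*_t$ is the sampled neighbor's embedding minus the mean over all neighbors. The algorithm learns this sampling noise.

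For two candidates, put $e=y-y'$ and $\zeta=z(y)-z(y')$. Nonexpansiveness gives $|e_t+\zeta_t|\le|e_{t+1}|$. Squaring, and then summing over $t$, yields

$$|e_t|^2-|e_{t+1}|^2+|\zeta_t|^2\le-2\langle e_t,\zeta_t\rangle,\qquad |e_0|^2+|\zeta|^2\le-2\langle e,\zeta\rangle. \tag{1}$$

**Playouts.** Attach an independent seed $\omega_{t,r}$ to each time $t\le L$ and round $r\ge1$. Let $\mathcal F_t$ be generated by the walk and all seeds up to time $t$. Write

$$\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t],\qquad (Df)_t=\mathbb E_{t+1}f_t-\mathbb E_tf_t.$$

The operator $D$ is an orthogonal projection, and $Dy^*=0$.

A variable has *stage $r$* if it depends only on the walk and the seeds of rounds at most $r$. The seed $\omega_{t,r+1}$ generates $n$ independent *playouts from time $t$*. Each keeps everything up to time $t$, and redraws the later nodes and their seeds of rounds at most $r$. By construction:

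> **(P)** Given everything in $\mathcal F_t$ except $\omega_{t,r+1}$, the values of a stage-$r$ variable on these playouts are i.i.d. Their law is the conditional law of that variable given $\mathcal F_t$.

We write $\hat{\mathbb E}_t$ for the average over these playouts.

**Trackers.** A *record* $c$ is a partial map from times to $\mathcal X$. A *tracker at scale $i$* gives an $\mathcal F_t$-measurable prediction $p^i_t(c)\in\mathcal X$ for each $t$ and each record $c$ on the times before $t$.

To run the tracker on a candidate $y$, start with the empty record. At time $t$, add $(t,y_t)$ to the record if $|y_t-p_t^i(c)|>s_i$. Let $M_i(y)$ be the final size of the record. With one tracker for each scale, define

$$\Gamma(y)=\sum_{i=1}^I s_i^2M_i(y).$$

Any record $c$ can be decoded. Set $u_t^i(c)=c(t)$ if $t$ is recorded, and $u^i_t(c)=p_t^i(c|_{<t})$ otherwise. For fixed $c$, the point $u_t^i(c)$ is $\mathcal F_t$-measurable. The record of $y$ decodes to within $s_i$ of $y$ at every time.

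A *test* is a sequence $f=1_J\,(y-y')$, where $J$ is a set of times. A *switch* of $J$ is a time $t$ with $1_J(t)\ne1_J(t-1)$, where $1_J(-1)=0$. A *description* is a triple $(c,c',J')$. Its size is $|c|+|c'|$ plus the number of switches of $J'$. Let $N_i(f)$ be the least size of a description such that $1_{J'}(u^i(c)-u^i(c'))$ is within $2s_i$ of $f$ at every time. Define

$$\Omega(f)=\sum_{i=1}^I s_i^2N_i(f).$$

**Lemma 3.2.** Let $f$ be a random test, which may depend on the whole walk, the seeds and extra randomness. Then
$$\|Df\|^2\le300A\,(\mathbb E\,\Omega(f)+\nu).$$

**Remark.** A sequence with short descriptions cannot correlate strongly with sampling noise, even if it is chosen in hindsight. Apart from the negligible term $\nu$, the depth enters only through $\log L$.

**Moving-average estimators.** The algorithm keeps running estimates $\hat h_{t+1}$ of the embedding of $v_{t+1}$ and $\hat m_t$ of the message of $v_t$. Put $\hat z_t=\hat h_{t+1}-\hat m_t$.

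For a distribution $\mu$ on $\mathcal Y$, let $\bar y,\bar z,\bar\Gamma$ be the $\mu$-means of $y,z(y),\Gamma(y)$. On each complete walk, choose $\mu$ to maximize $\min_{y'\in\mathcal Y}P(\mu,y')$, where

$$P(\mu,y')=\langle z(y')-\hat z,\ \bar y-y'\rangle+\lambda(\Gamma(y')-\bar\Gamma)-\tfrac12|\bar z-z(y')|^2-\tfrac12|\bar y_0-y'_0|^2. \tag{2}$$

This step reuses the stored averages and makes no queries. It produces embedding estimates $\bar h=\bar z+\bar y$, with every $\bar h_t\in B$. The averages are refreshed by

$$\hat h_{t+1}\leftarrow(1-\beta)\hat h_{t+1}+\beta\,\hat{\mathbb E}_{t+1}\bar h_t,\qquad \hat m_t\leftarrow(1-\beta)\hat m_t+\beta\,\hat{\mathbb E}_t\bar h_t. \tag{3}$$

We measure the state after $r$ rounds by

$$\delta_r=\|\hat z-z^*\|^2,\qquad \gamma_r=\mathbb E\,\Gamma(y^*),\qquad \eta_r=\mathbb E|\bar y_0-y_0^*|^2.$$

Below, $C_0\ge3600$ is an absolute constant.

**Lemma 3.3.** Under Assumption 3.1, if $\beta\le1/(600A)$ and $\lambda=1200\beta A$, then
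$$\delta_{r+1}+\tfrac\beta2\eta_r\le(1-\tfrac\beta2)\delta_r+C_0\beta^2A\gamma_r+C_0\beta\nu .$$

**Remark.** The error of the averages contracts to a floor of order $\beta A\gamma_r$. The next step lowers that floor.

**Refitting the trackers.** With $\alpha=10^{-6}/A$, give each candidate the score

$$G(y)=4\alpha\Gamma(y)+\max_{f\text{ a test}}\big[\langle z(y)-\hat z,f\rangle-\alpha\Omega(f)\big]\ \ge0. \tag{4}$$

An *$s$-tree* in $V\subseteq\mathcal Y$ is a complete binary tree with the following labels.

- Each internal vertex has a time, and times strictly increase along branches.
- The two edges below a vertex carry points of $\mathcal X$ more than $s$ apart.
- Each leaf carries a candidate in $V$ that agrees with all the (time, point) pairs on its branch.

Let $\dim_t(V)$ be the largest depth of such a tree with all times at least $t$. Set $\dim_t(\emptyset)=-1$.

At scale $i$, take $s=s_i/2$ and $\theta=s^2/(1600H)$. Given $t$ and a record $c$ on earlier times, let $j\ge0$ be least such that

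$$V=\{y:\ y\text{ agrees with }c,\ G(y)\le2^j\theta\}$$

is nonempty. The *hindsight prediction* $\pi^i_t(c)$ is a point $x\in\mathcal X$ maximizing $\dim_{t+1}(V\cap\{y_t=x\})$.

This prediction depends on the future of the walk, so we evaluate it on the $n$ playouts from time $t$. The new $p_t^i(c)$ is a point of $\mathcal X$ within $s$ of more than half of these $n$ values. If there is no such point, we use a default point. All ties are broken by fixed rules.

**Lemma 3.4.** Under Assumption 3.1,
$$\gamma_{r+1}\le\tfrac12\gamma_r+C_0A^3\delta_r+C_0A\nu .$$

**Algorithm 1.**

*State$(r)$, on a walk with its seeds:*

1. If $r=0$, return zero averages and constant trackers.
2. Compute State$(r-1)$ on this walk.
3. For each $t<L$, generate the $n$ playouts from $\omega_{t,r}$ and compute State$(r-1)$ on each. The playouts from time $L$ are the walk itself.
4. On every playout, compute $\bar h$ and the hindsight predictions.
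5. Refresh the averages by (3), refit the trackers, and return both.

*Main:* Draw a walk and its seeds, compute State$(R)$, solve (2), and output $\phi_0(\bar y_0)$.

Combining Lemmas 3.3 and 3.4 gives the main result.

**Theorem 3.5.** Under Assumption 3.1, for all $d,L\ge1$ and $0<\varepsilon\le1/2$,
$$Q(d,L,\varepsilon)\le\exp\!\big(C\,d^4\log^{10}(dL/\varepsilon)\big),$$
where $C$ is an absolute constant. Algorithm 1 attains this bound.

**Remark.** The theorem extends directly in three ways.

- *Mildly expansive layers.* For $\kappa$-Lipschitz layers with $\kappa\ge1$, divide layer $l$ by $\kappa^l$. The bound holds with $\varepsilon\kappa^{-L}$ in place of $\varepsilon$.
- *Equilibrium networks.* For a fixed point of $\kappa$-contractive layers, truncate at depth $\lceil\log(2/\varepsilon)/(1-\kappa)\rceil$ and use accuracy $\varepsilon/2$. At fixed width, the cost is quasi-polynomial in $1/(1-\kappa)$ and $1/\varepsilon$.
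- *Nested expectations.* The proof uses the graph only to sample continuations of a path. It therefore applies to $h_t=\phi_t(\mathbb E_th_{t+1})$ for any process with a conditional simulator and any history-dependent 1-Lipschitz maps $B\to B$.

### 3.3 A Lower Bound via Secret Sharing

We next show that Theorem 3.5 cannot be improved to a polynomial whose degree is independent of the width.

**Theorem 3.6.** There is an absolute constant $c>0$ such that, if $d\ge257$, $\varepsilon\le1/16$ and $L\ge d\log^2(L/\varepsilon)$, then
$$Q(d,L,\varepsilon)\ge(L/\varepsilon)^{c\log d}.$$

**Remark.** Fix $\varepsilon\le 1/16$, and let $d\to\infty$ with $d\le(\log L)^{O(1)}$. The two theorems give $L^{\omega(1)}\le Q\le\exp((\log L)^{O(1)})$.

## 4 Conclusion

We studied how the cost of evaluating one GNN embedding depends on the depth. For nonexpansive layers of polylogarithmic width, quasi-polynomially many queries suffice. Polynomially many do not suffice once the width grows. The upper bound needs only polylogarithmically many refreshes of moving-average embeddings.

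## 5 Impact and Limitations

The results concern access to the graph. Algorithm 1 searches over $\mathcal X^L$, so its local computation is at least exponential, and it is not a practical method. The exponents in our two bounds are far apart. We do not know whether the complexity is polynomial at each fixed width, or quasi-polynomial at polynomial width. The analysis requires mean aggregation and the Euclidean norm. It does not cover general updates that take a node's own previous embedding as a separate argument.

## Appendix A. Convergence Analysis

We first collect some elementary facts. By induction, the state after $r$ rounds has stage $r$. The variables $\hat m_t$, $\hat h_t$ and $p_t^i(c)$ are $\mathcal F_t$-measurable and lie in $B$.

Let $w=\hat z-z^*$. The message $m_t$ is the conditional mean of the sampled neighbor's embedding, so $|\mathbb E_tz_t^*|\le2\tau$. By (P), a playout average of a $B$-valued variable is within $n^{-1/2}=\tau$ of its conditional mean in $L^2$. Also by (P),

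$$\mathbb E_t\big[\hat{\mathbb E}_{t+1}\bar h_t-\hat{\mathbb E}_t\bar h_t\big]=\mathbb E_t\bar h_t-\hat{\mathbb E}_t\bar h_t.$$

Hence (3) preserves $\|\mathbb E_t\hat z_t\|\le\tau$, and $\|\mathbb E_tw_t\|\le3\tau$. Since $w_t$ is $\mathcal F_{t+1}$-measurable, every random sequence with $|f_t|\le2$ satisfies

$$\big|\mathbb E\langle w,f\rangle-\mathbb E\langle w,Df\rangle\big|=\Big|\sum_t\mathbb E\langle\mathbb E_tw_t,\mathbb E_tf_t\rangle\Big|\le6\nu. \tag{5}$$

Next, $\Omega(-f)=\Omega(f)$, and

$$\Omega(y-y')\le2\Gamma(y)+2\Gamma(y'). \tag{6}$$

Indeed, if both records at scale $i$ are empty, the empty description works. Otherwise use the two records and one switch.

Finally, suppose that $J$ has at most $2k$ switches and $|y_t-y'_t|\le s$ on $J$. Then

$$\Omega(1_J(y-y'))\le\Gamma(y)+\Gamma(y')+\tfrac23ks^2. \tag{7}$$

Here the empty description works when $2s_i\ge s$. At the other scales use the two records and $J$, and note that $\sum_{s_i<s/2}s_i^2\le s^2/3$.

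### A.1 Proof of Lemma 3.2

Let $K$ be a finitely valued random variable. For each fixed value $k$, let $F_t(k)$ be $\mathcal F_t$-measurable with $|F_t(k)|\le\rho$. If $P_t$ is the law of $K$ given $\mathcal F_t$, then

$$|(DF(K))_t|\le\rho\sum_k|P_{t+1}(k)-P_t(k)|.$$

By Pinsker's inequality [24], the square of this sum is at most $2\,\mathrm{KL}(P_{t+1}\|P_t)$. The expected divergence equals $\mathrm{Ent}(K\mid\mathcal F_t)-\mathrm{Ent}(K\mid\mathcal F_{t+1})$, where Ent is Shannon entropy. Summing over $t$ gives

$$\|DF(K)\|^2\le2\rho^2\,\mathrm{Ent}(K). \tag{8}$$

Let $K_i$ be a smallest description of $f$ at scale $i$, and let $f^i$ be the sequence it represents. Put $f^0=0$ and $N_0=0$, and let $K_0$ be constant. The sum of $e^{-H\cdot\text{size}}$ over all descriptions is at most $(1+|\mathcal X|e^{-H})^{3L}\le e^{3\tau}$. Gibbs' inequality therefore gives

$$\mathrm{Ent}(K_i)\le H\,\mathbb EN_i(f)+3\tau.$$

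We have $|f^i_t-f_t^{i-1}|\le6s_i$. For each fixed pair of descriptions, project the difference of the represented points onto the ball of radius $6s_i$. This does not change the realized value. Thus (8) applies with $K=(K_i,K_{i-1})$:

$$\|D(f^i-f^{i-1})\|^2\le72s_i^2\big(H\,\mathbb E[N_i+N_{i-1}]+6\tau\big).$$

Also $\|D(f-f^I)\|^2\le4L\tau^2$. Cauchy–Schwarz over these $I+1$ terms yields

$$\|Df\|^2\le(I+1)\big(90H\,\mathbb E\Omega(f)+144\tau+4L\tau^2\big)\le300A(\mathbb E\Omega(f)+\nu).\qquad\blacksquare$$

### A.2 Proof of Lemma 3.3

Fix the walk and seeds. For independent $y,y'\sim\mu$, the second inequality in (1) gives

$$\mathbb E_{y'}P(\mu,y')=\mathbb E_{y,y'}\Big[-\tfrac12\langle z(y)-z(y'),y-y'\rangle-\tfrac14|z(y)-z(y')|^2-\tfrac14|y_0-y_0'|^2\Big]\ge0.$$

The function $\mathbb E_{y'\sim\mu'}P(\mu,y')$ is continuous, concave in $\mu$ and linear in $\mu'$. Both distributions range over a simplex. By the minimax theorem [8], the maximum over $\mu$ and the minimum over $\mu'$ can be exchanged. Taking $\mu=\mu'$ shows that the value is nonnegative. So the chosen $\mu$ satisfies $P(\mu,y^*)\ge0$.

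Now write $e=\bar y-y^*$, $\zeta=\bar z-z^*$ and $\bar\gamma=\mathbb E\bar\Gamma$. Taking expectations and using (5),

$$2\,\mathbb E\langle w,De\rangle\le-\|\zeta\|^2-\eta_r+2\lambda(\gamma_r-\bar\gamma)+12\nu. \tag{9}$$

Draw $y\sim\mu$ with extra randomness. Then $D(y-y^*)=De$, so Lemma 3.2 and (6) give

$$\|De\|^2\le300A(2\gamma_r+2\bar\gamma+\nu). \tag{10}$$

Since $\bar h=z^*+y^*+\zeta+e$ and $Dy^*=0$, the error after the update (3) is $a+\beta\xi$, where

$$a=(1-\beta)w+\beta D(\zeta+e).$$

The term $\xi$ consists of $Dz^*-z^*$ and the two playout errors, so $\|\xi\|\le4\tau\sqrt L$. Also $\|a\|\le4\sqrt L$. Therefore $\delta_{r+1}\le\|a\|^2+33\beta\nu$.

Expand $\|a\|^2$, and use (9), (10) and $2\,\mathbb E\langle w,D\zeta\rangle\le\frac32\delta_r+\frac23\|\zeta\|^2$:

$$\begin{aligned}\|a\|^2\le{}&(1-\beta)^2\delta_r+\beta(1-\beta)\Big[\tfrac32\delta_r-\tfrac13\|\zeta\|^2-\eta_r+2\lambda(\gamma_r-\bar\gamma)+12\nu\Big]\\&+2\beta^2\|\zeta\|^2+600\beta^2A(2\gamma_r+2\bar\gamma+\nu).\end{aligned}$$

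By the choice of $\beta$ and $\lambda$, the coefficients of $\|\zeta\|^2$ and $\bar\gamma$ are nonpositive. The coefficient of $\delta_r$ is $(1-\beta)(1+\beta/2)\le1-\beta/2$. Hence

$$\delta_{r+1}+\tfrac\beta2\eta_r\le(1-\tfrac\beta2)\delta_r+3600\beta^2A\gamma_r+46\beta\nu.\qquad\blacksquare$$

### A.3 Proof of Lemma 3.4

**Step 1: the true candidate has a small score.** Let $f$ attain the maximum in (4) for $y^*$. By (5), Lemma 3.2 and the AM–GM inequality,

$$\begin{aligned}\mathbb EG(y^*)&\le4\alpha\gamma_r+\sqrt{300A\delta_r(\mathbb E\Omega(f)+\nu)}+6\nu-\alpha\,\mathbb E\Omega(f)\\&\le4\alpha\gamma_r+75A\delta_r/\alpha+7\nu.\end{aligned} \tag{11}$$

Steps 2–4 are deterministic. They hold for every walk and every choice of seeds.

**Step 2: candidates with small scores rarely separate and rejoin.** Let $e=y-y'$ and $\zeta=z(y)-z(y')$. Suppose there are times $t_1<t_1'<\dots<t_k<t_k'\le L$ with $|e_{t_j}|>s$ and $e_{t_j'}=0$. We call these $k$ *alternations at threshold $s$*. We claim that

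$$ks^2\le12\,(G(y)+G(y')). \tag{12}$$

Move each $t_j$ to the last time before $t'_j$ at which $|e_t|>s$. Let $J$ be the union of the sets $\{t:t_j<t<t_j'\}$. It has at most $2k$ switches, and $|e_t|\le s$ on $J$. Summing the first inequality in (1) over $J$ gives

$$\sum_j|e_{t_j+1}|^2\le-2\langle\zeta,1_Je\rangle.$$

Moreover $s<|e_{t_j}|\le|e_{t_j+1}|+|\zeta_{t_j}|$. With the second inequality in (1), we obtain

$$ks^2\le2\sum_j|e_{t_j+1}|^2+2|\zeta|^2\le-4\langle\zeta,1_Je\rangle-4\langle\zeta,e\rangle.$$

For any test $f$, apply (4) to $y$ with $-f$ and to $y'$ with $f$:

$$-\langle\zeta,f\rangle\le G(y)+G(y')-4\alpha(\Gamma(y)+\Gamma(y'))+2\alpha\Omega(f).$$

Now (6) and (7) give $ks^2\le8(G(y)+G(y'))+\frac{16}3\alpha ks^2$. Since $\alpha\le1/16$, this proves (12).

**Step 3: their trees are shallow.** Consider an $s$-tree of depth $\Delta\ge1$ whose leaves all have score at most $g$. We claim that

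$$\Delta\le800Hg/s^2. \tag{13}$$

Let $b=\lceil2\log_2(4L|\mathcal X|)\rceil\le4H$ and $\ell=\lfloor\Delta/b\rfloor$. We find two leaves with $k\ge(\ell+1)/2$ alternations at threshold $s/2$. If $\ell=0$, take leaves on opposite sides of the root and use $e_L=0$.

If $\ell\ge1$, divide the first $\ell b$ levels into $\ell$ blocks. The *signature* of a leaf lists the (time, point) pairs at the last level of each block. Some signature is shared by at least a fraction $(L|\mathcal X|)^{-\ell}$ of the leaves. Fix a leaf $y$ with this signature.

For another leaf, call a block *quiet* if each of its $b$ points is within $s/2$ of the value of $y$ at the corresponding time. At every vertex, at most one of the two edges has this property. So a uniformly random leaf has at least $\ell/2$ quiet blocks with probability at most

$$2^\ell\,2^{-b\ell/2}<(L|\mathcal X|)^{-\ell}.$$

Thus some leaf $y'$ has the same signature as $y$ and more than $\ell/2$ blocks that are not quiet. In each such block the two candidates are more than $s/2$ apart at some time, and they agree at the end of the block. This gives the required alternations.

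By (12), $k\le96g/s^2$. Hence $\Delta<(\ell+1)b\le8Hk$, which proves (13).

**Step 4: the hindsight prediction rarely errs.** Fix a scale $i$ and let $s=s_i/2$. Suppose the pairs $(t,y^*_t)$ are recorded at an arbitrary set of times. Let $c_t$ be the record before time $t$. Say that $\pi$ *errs at $t$* if $|\pi_t^i(c_t)-y_t^*|>s$. We claim that

$$\#\{t:\ t\text{ is recorded and }\pi\text{ errs at }t\}\le4G(y^*)/\theta. \tag{14}$$

The level $j$ used by $\pi$ never decreases. It is at most the least $j^*\ge0$ with $G(y^*)\le2^{j^*}\theta$. While the level equals $j$, the quantity $\dim_t(V)$ never increases, and it is at most $2^{j-1}$ by (13).

Every recorded error lowers this quantity. To see this, let $\Delta=\dim_{t+1}(V\cap\{y_t=y_t^*\})$. If $\Delta=-1$, the claim is clear. Otherwise the point predicted by $\pi$ also admits a tree of depth $\Delta$. Joining the two trees at time $t$ shows that $\dim_t(V)\ge\Delta+1$.

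So level $j$ contributes at most $\lfloor2^{j-1}\rfloor+1\le2^j$ recorded errors. If $j^*\ge1$, the total is less than $2^{j^*+1}<4G(y^*)/\theta$. If $j^*=0$, then $V$ always contains $y^*$ and has dimension zero, so there is no recorded error. This proves (14).

**Step 5: playouts replace hindsight.** Run the new tracker on $y^*$, and let $U_t\in\mathcal F_t$ be the event that it records time $t$. Its record $c_t$ depends only on earlier times. Put

$$q_t=\Pr[\pi\text{ errs at }t\mid\mathcal F_t].$$

This variable does not depend on $\omega_{t,r+1}$.

Suppose more than half of the playout predictions are within $s$ of $y_t^*$. Then $y_t^*$ is an admissible new prediction, and every admissible prediction is within $2s=s_i$ of it. In this case $U_t$ does not occur. By (P) and Hoeffding's inequality,

$$\Pr[U_t,\ q_t<\tfrac14]\le e^{-n/8}\le\tau.$$

On the other hand,

$$\Pr[U_t,\ q_t\ge\tfrac14]\le4\,\mathbb E[1_{U_t}q_t]=4\Pr[U_t,\ \pi\text{ errs at }t].$$

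Summing over $t$ and using (14), the new tracker satisfies

$$\mathbb EM_i(y^*)\le16\,\mathbb EG(y^*)/\theta+\nu=102400\,H\,\mathbb EG(y^*)/s_i^2+\nu.$$

Multiply by $s_i^2$ and sum over $i$. This gives $\gamma_{r+1}\le102400A\,\mathbb EG(y^*)+\nu$. Substituting (11) and $\alpha=10^{-6}/A$ proves the lemma. $\blacksquare$

### A.4 Proof of Theorem 3.5

Take $\beta=1/(16C_0^2A^4)$ and $\lambda=1200\beta A$. Define $W_r=\delta_r+4C_0\beta^2A\gamma_r$. Lemmas 3.3 and 3.4 give

$$W_{r+1}+\tfrac\beta2\eta_r\le(1-\tfrac\beta4)\delta_r+3C_0\beta^2A\gamma_r+2C_0\beta\nu\le(1-\tfrac\beta4)W_r+2C_0\beta\nu.$$

Initially $\delta_0\le4L$ and $\gamma_0\le L$, so $W_0\le5L$. Therefore $W_R\le5Le^{-\beta R/4}+8C_0\nu$, and

$$\eta_R\le\frac{10L}\beta e^{-\beta R/4}+\frac{20C_0L\tau}\beta .$$

Let $I=\lceil C_1\log(dL/\varepsilon)\rceil$. Then $H=O(dI)$ and $1/\beta=O(d^4I^8)$. For a large enough absolute constant $C_1$, the second term is at most $\varepsilon^2/8$, and $\tau\le\varepsilon/2$. The first term is at most $\varepsilon^2/8$ for

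$$R=\Big\lceil\frac4\beta\log\frac{80L}{\beta\varepsilon^2}\Big\rceil=O(d^4I^9).$$

Since $\phi_0$ is 1-Lipschitz, the root-mean-square error of the output is at most $\sqrt{\eta_R}+\tau\le\varepsilon$.

Let $T_r$ be the number of neighbor samples needed to draw a walk and compute State$(r)$ on it. Then $T_0=L$ and $T_r\le(1+Ln)T_{r-1}$. Each sample costs $O(1)$ queries. Thus $\log Q=O(RI)=O(d^4I^{10})$. $\blacksquare$

## Appendix B. Lower Bound Analysis

### B.1 Construction

Let $q\ge16$ be the largest power of two with $q^2+1\le d$. Embed a word $x\in\mathbb F_q^q$ as the unit vector

$$E(x)=q^{-1/2}(\mathbf e_{x_1},\dots,\mathbf e_{x_q})\in\mathbb R^{q^2},$$

where $\mathbf e_a$ is a standard basis vector. The graph is a fixed tree. The neighbors of a node are its children, and the bottom leaves have self-loops. Unspecified features, maps and coordinates are zero.

We define each map on all messages that can reach it, over all random choices below. A 1-Lipschitz map on a subset of Euclidean space has a 1-Lipschitz extension to the whole space [13]. Projecting onto $B$ then gives Assumption 3.1.

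**Blocks.** A block distributes a word $x$ from its top node over $q+1$ levels.

1. The top node has four children. Child $i$ draws a polynomial of degree less than $q/2$. Its highest $q/4$ coefficients are the $i$-th quarter of $x$, and its lowest $q/4$ are uniform. The child's word lists the $q$ values of this polynomial.
2. For $j=1,\dots,q$, every current node gets two children. Both copy its word, except that symbol $j$ is replaced by two uniformly random shares whose sum is that symbol.

Suppose each bottom node, with word $x'$, has embedding $\rho E(x')$. At sharing level $j$, use the map

$$\frac{\rho}{2\sqrt q}(\mathbf e_a+\mathbf e_b)\longmapsto\frac{\rho}{2\sqrt q}\,\mathbf e_{a+b}$$

on the $j$-th group of coordinates, and the identity on the others. This map is 1-Lipschitz, because distinct vectors $\mathbf e_a+\mathbf e_b$ are at least $\sqrt2$ apart.

After these levels, child $i$ holds $\rho/2$ times the embedding of its word. Distinct polynomials differ in more than $q/2$ places, so these vectors are at least $\rho/2$ apart. We may therefore compose with the 1-Lipschitz map that outputs the $i$-th quarter of $\frac\rho2E(x)$ and zero elsewhere. The message of the top node is then $\frac\rho8E(x)$.

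**Towers.** A tower stacks $k$ levels of blocks, with identity maps where blocks meet. Its root word is all ones or all zeros, according to a sign $\sigma=+1$ or $-1$. Each leaf with word $x$ has embedding $\frac12E(x)$. Put $u=(E(\mathbf 1)-E(\mathbf 0))/\sqrt2$. The message $a$ at the root satisfies

$$\langle u,a\rangle=\sigma\rho_k,\qquad \rho_k=8^{-k}/(2\sqrt2).$$

**Accumulation.** Stack $T=\lfloor\sqrt L\rfloor$ levels of towers. Each leaf of an upper tower is the root of a fresh tower with the same sign $\sigma$. One extra coordinate is zero at the bottom and is passed unchanged through each tower. A joining node with word $x$ and $j$ tower levels beneath it uses the 1-Lipschitz map

$$(a,y)\longmapsto\Big(\tfrac12E(x),\ \sqrt{1-1/j}\;y+\langle u,a\rangle/\sqrt j\Big).$$

The overall root uses the same map with first component zero. By induction, the extra coordinate equals $\sigma\rho_k\sqrt j$ after $j$ levels.

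### B.2 Proof of Theorem 3.6

Let $k$ be the largest integer with $\rho_k\sqrt T>\varepsilon$. Then $\rho_k\sqrt T\le8\varepsilon\le1/2$, so all the specified embeddings lie in $B$. The hypotheses give

$$c'\log(L/\varepsilon)\le k\le\tfrac12\log(L/\varepsilon)$$

for an absolute constant $c'>0$. The depth $Tk(q+1)$ is therefore at most $L$. We pad it to $L$ with a path of identity maps. The outputs for the two signs are more than $2\varepsilon$ apart.

Consider at most $q/4$ bottom nodes of one block. Below each of the four children, their paths branch at fewer than $q/4$ sharing levels. At a level with no branching, they see at most one share from each pair, and these shares are independent and uniform. The remaining levels involve fewer than $q/4$ values of the polynomial. These values are jointly uniform because of the random coefficients. Hence the joint law of the chosen words does not depend on the top word.

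It follows by induction on $k$ that the joint law of fewer than $(q/4)^k$ leaves of a tower does not depend on its root word. Indeed, fewer than $q/4$ subtrees below the first block contain $(q/4)^{k-1}$ or more of these leaves. The words at the tops of those subtrees are covered by the previous paragraph. The other subtrees are conditionally independent given the first block, and their chosen leaves have fixed laws by the induction hypothesis.

The towers are independent given $\sigma$, and queries reveal no random data other than the words of their leaves. Fix the randomness of an algorithm that makes fewer than $(q/4)^k$ queries. Each possible transcript prescribes the words of a fixed set of fewer than $(q/4)^k$ leaves. It therefore has the same probability under both signs.

The output is thus independent of $\sigma$, and its mean squared error exceeds $\varepsilon^2$ on some instance. Hence $Q(d,L,\varepsilon)\ge(q/4)^k\ge(L/\varepsilon)^{c\log d}$. $\blacksquare$
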